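\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\title{Optimal transport kernels at a Wasserstein barycenter:\\ stability without regularity and minimax Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian processes with distribution inputs can be built by applying a radial covariance function to the optimal transport maps from a Wasserstein barycenter of the inputs. The stability theory of such maps asks for a regular reference distribution, whereas a barycenter may be singular and non-unique. We show that the minimizing property of the barycenter can replace regularity. For every law of the inputs with a finite second moment, the maps are Lipschitz in $L^1$ with respect to the reference, at the barycenter and on average over the inputs. For inputs supported in a fixed compact convex subset of $\R^p$, they are on average $1/4$-H\"older in $L^2$ with respect to the input, an optimal exponent when $p\ge2$. They can then also be quantized to mean square error $O(\varepsilon^2)$ with $\exp(O(\varepsilon^{-p}))$ maps. We combine this with a dimension-free approximation theorem for radial kernels. For $n$ such inputs, take a barycenter of all of them, including the one to be predicted, a fixed Mat\'ern covariance of smoothness greater than one and a fixed positive nugget. Gaussian process regression then predicts every function that is $\alpha$-H\"older for the Wasserstein distance, $0<\alpha\le1$, with mean square leave-one-out error $O((\log n)^{-2\alpha/p})$. This is the minimax rate. It requires no densities and no tuning.
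\end{abstract}

\section{Introduction}

In computer experiments and in machine learning, the input of an unknown function is often a probability distribution on $\R^p$: an image, a histogram, a cloud of points. The quadratic Wasserstein distance $W_2$ is a natural way to compare such inputs, but for $p\ge2$ the usual covariance functions of $W_2$ need not be positive definite. Bachoc, Suvorikova, Ginsbourger, Loubes and Spokoiny (2020) avoid this obstacle by representing each input by its optimal transport map from a reference distribution, as in the linearized transport of Wang et al.\ (2013). They apply a radial kernel to these maps and recommend the empirical Wasserstein barycenter as the reference.

Their analysis concerns a fixed number of absolutely continuous inputs. The kernel based on the empirical barycenter converges to its population version, with a rate when the inputs are Gaussian. Two questions remain. Why should the barycenter be a good reference? And does the method learn a function that is only known to be regular for $W_2$, or does the linearization lose something?

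The first question is one of stability. The distance between two maps dominates the Wasserstein distance between the inputs, and a converse is needed. Delalande and M\'erigot (2023) obtain a H\"older bound with exponent $1/6$ when the reference has a density bounded above and below on a compact convex set. The sharp exponent in $W_2$ for the uniform law on a convex body is $1/3$ (OpenAI, 2026), and M\'erigot (2026) obtains the exponent $1/4$ in $W_1$ for references with bounded density. Some restriction is necessary, even among absolutely continuous references (Letrouit, 2025). But the user does not control the regularity of a barycenter. Its density is bounded when those of the inputs are (Agueh and Carlier, 2011), while it can be singular when the inputs are discrete or lie on lower-dimensional sets.

As for the second question, radial kernels on Hilbert spaces are universal on compact sets (see Ziegel, Ginsbourger and D\"umbgen, 2022). The rates known to us for kernel regression on distributions assume that the target is regular relative to the chosen kernel (Szab\'o et al., 2016; Meunier, Pontil and Ciliberto, 2022), or is a linear functional of the input (Tang et al., 2023). Rates under metric assumptions are available for local averaging (P\'oczos et al., 2013), and are typically logarithmic for infinite-dimensional inputs (Mas, 2012; Meister, 2016).

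We answer both questions. Our starting point is that, on average over the inputs, two nearly optimal ways of transporting a nearly barycentric reference must almost coincide (Theorem~\ref{th:master}). Only second moments are needed, and the constant is $\sqrt{\pi p}$. For inputs in a compact convex set this gives average H\"older stability with the sharp exponent $1/4$, and an average kernel error that is linear in the error on the barycenter. In the same setting, the embedded inputs have quantization entropy $O(\varepsilon^{-p})$, however singular the barycenter may be (Theorem~\ref{th:entropy}).

We then show that Mat\'ern kernels approximate H\"older functions near any $N$ points of a Hilbert space at a cost polynomial in $N$ and in the accuracy, with no dependence on the dimension (Theorem~\ref{th:approx}). The outcome is our main statistical result, Theorem~\ref{th:main}: the method of Bachoc et al.\ attains the minimax rate $(\log n)^{-2\alpha/p}$ over $\alpha$-H\"older functions of distributions on a compact convex set. In the worst case, no procedure does better by more than a constant, even with access to all the exact Wasserstein distances. The result requires a positive nugget and does not cover the square exponential kernel. The barycenter is computed either from all the inputs, including the one to be predicted, or from a sufficiently large pilot sample of at most half of them. With an arbitrary reference, the risk can stay bounded away from zero.

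Several ideas come from earlier work. The duality for barycenters is due to Gangbo and \'Swi\k{e}ch (1998) and Agueh and Carlier (2011), and the fact that the Hessians of the potentials average to at most the identity appears in Kim and Pass (2017). A duality gap is turned into an error on maps in Gigli (2011), Li and Nochetto (2021) and M\'erigot (2026). There the regularity comes from the map or from the reference, while here it comes from averaging over the inputs. Our quantization refines the entropy bound of Bronshtein (1976), using the volume-product argument of Arya, da Fonseca and Mount (2012). The approximation theorem uses the random projections of Johnson and Lindenstrauss (1984).

Section~\ref{s:embed} studies the embedding at a barycenter. Section~\ref{s:hilbert} treats Gaussian processes on Hilbert spaces. The regression rates are in Section~\ref{s:stat}, two examples are in Section~\ref{s:ex}, and Section~\ref{s:concl} concludes. The longer proofs are in the appendix.

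\section{Hilbert space embedding at a barycenter}\label{s:embed}

\subsection{Background}

Let $\mathcal W_2(\R^p)$ be the set of probability measures on $\R^p$ with a finite second moment. We use the standard facts on gluing and measurable selection of optimal plans from Villani (2009). Let $\PP$ be a law on $\mathcal W_2(\R^p)$ with $\int W_2^2(\delta_0,\mu)\,d\PP(\mu)<\infty$. It may be the empirical law of a sample. For a reference $\rho\in\mathcal W_2(\R^p)$, set
\[
V(\rho)=\int W_2^2(\rho,\mu)\,d\PP(\mu),\qquad V_*=\inf V,\qquad \eta=V(\rho)-V_* .
\]
We call $\eta$ the \emph{excess} of $\rho$. The barycenters of $\PP$ are the references with $\eta=0$. At least one exists (Le Gouic and Loubes, 2017). Allowing $\eta>0$ covers barycenters that are computed approximately or from a subsample.

Choose an optimal plan $\pi_\mu$ from $\rho$ to $\mu$, measurably in $(\rho,\mu)$, and put
\begin{equation}\label{eq:kernel}
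T_\mu(x)=\int y\,\pi_\mu(dy\mid x),\qquad K_\rho(\mu,\nu)=F\big(\|T_\mu-T_\nu\|_{L^2(\rho)}\big).
\end{equation}
Here $F(r)=\int e^{-ur^2}\Lambda(du)$ for a finite positive measure $\Lambda$ on $[0,\infty)$, so that $K_\rho$ is positive definite. When the plans are induced by maps, $K_\rho$ is the kernel of Bachoc et al., who write $T_\mu^{-1}$ for our $T_\mu$.

Fix a compact convex set $\Omega\subset\R^p$ with nonempty interior and diameter at most one. We speak of the \emph{compact case} when all references and inputs are supported in $\Omega$. Barycenters of such inputs are supported in $\Omega$, because projection onto $\Omega$ lowers the transport costs.

\subsection{Stability of the embedding}

\begin{theorem}\label{th:master}
Let $\mu$ have law $\PP$. Let $X$ be a square integrable random vector independent of $\mu$, and let $Y$ and $Y'$ both have conditional law $\mu$ given $\mu$. Put $\Delta=\E|X-Y|^2-V_*$ and $\Delta'=\E|X-Y'|^2-V_*$. Then
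\[
\E|Y-Y'|\le\sqrt{\pi p\,(\Delta+\Delta')}.
\]
\end{theorem}

Nothing is assumed about the law of $X$ beyond its second moment. The next theorem draws the consequences for the embedding.

\begin{theorem}[Stability]\label{th:stab}
\begin{enumerate}
\item If $\rho$ is a barycenter of $\PP$, then for $\PP$-almost every $\mu$ the optimal plan from $\rho$ to $\mu$ is unique and is induced by $T_\mu$.
\item Let $\rho$ have excess $\eta$ and let $(\mu,\nu)$ be any random pair with $\mu\sim\PP$. Let $X\sim\rho$ be independent of the pair. Given $(\mu,\nu)$, let $(X,Y)$ and $(X,Z)$ be optimal couplings of $\rho$ with $\mu$ and with $\nu$. With $w=W_2(\mu,\nu)$,
\[
\E|Y-Z|\le\E w+\sqrt{2\pi p\,\big(\eta+2\,\E[w(w+W_2(\rho,\mu))]\big)}.
\]
In the compact case, both $\E|Y-Z|^2$ and $\E\|T_\mu-T_\nu\|^2_{L^2(\rho)}$ are at most
\begin{equation}\label{eq:holder}
5\sqrt{p\,\big(\eta+\E W_1(\mu,\nu)\big)}.
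\end{equation}
\item Let $\rho$ be a barycenter of $\PP$, and let $T'$ be the embedding at any other reference $\rho'$. If $(X,X')$ is an optimal coupling of $\rho$ and $\rho'$, independent of $\mu\sim\PP$, then
\[
\E|T_\mu(X)-T'_\mu(X')|\le\sqrt{2\pi p}\;W_2(\rho,\rho').
\]
\end{enumerate}
\end{theorem}

The first statement is well known for finitely many inputs; see for instance Anderes, Borgwardt and Miller (2016). In the second, $\nu$ may be chosen adversarially as a function of $\mu$. Section~\ref{s:ex} shows that the exponent in \eqref{eq:holder} is optimal for $p\ge2$.

\begin{corollary}[Error on the kernel]\label{cor:kernel}
In the compact case, assume that $r\mapsto F(\sqrt r)$ is $L$-Lipschitz on $[0,1]$. If $\rho$ is a barycenter of $\PP$, then for every $\rho'$,
\[
\iint|K_\rho(\mu,\nu)-K_{\rho'}(\mu,\nu)|\,d\PP(\mu)\,d\PP(\nu)\le4L\sqrt{2\pi p}\;W_2(\rho,\rho').
\]
\end{corollary}

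\begin{proof}
For $a,b\in[0,1]$ we have $|a^2-b^2|\le2|a-b|$. Apply this to $a=|T_\mu(X)-T_\nu(X)|$ and $b=|T'_\mu(X')-T'_\nu(X')|$, and use the third part of Theorem~\ref{th:stab} for $\mu$ and for $\nu$.
\end{proof}

One may take for $\rho$ a population barycenter and for $\rho'$ an empirical one. One may also exchange their roles, with $\PP$ the empirical law, which controls the average entry of the full $n\times n$ covariance matrix. Any rate for the barycenter, such as those of Le Gouic et al.\ (2023) or Carlier, Delalande and M\'erigot (2024), thus passes to the kernel.

\subsection{Quantization of the embedded inputs}

The bound \eqref{eq:holder} would allow the embedding to raise the entropy exponent of the inputs from $p$ to $4p$. This does not happen.

\begin{theorem}\label{th:entropy}
There is a constant $C$, depending only on $p$, with the following property. For each $\varepsilon\in(0,1]$ there is a set $\mathcal C_\varepsilon$ of at most $\exp(C\varepsilon^{-p})$ Borel maps from $\Omega$ to $\Omega$ such that, for every $\PP$ and every $\rho$ in the compact case,
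\[
\int\min_{c\in\mathcal C_\varepsilon}\int|y-c(x)|^2\,d\pi_\mu(x,y)\;d\PP(\mu)\le C\big(\varepsilon^2+\sqrt\eta\big).
\]
\end{theorem}

The same set of maps serves for all laws $\PP$ and all their barycenters.

\section{Gaussian processes indexed on Hilbert spaces}\label{s:hilbert}

Fix $\alpha\in(0,1]$. We assume from now on that, for some positive constants $c_0,u_0,L_0$ and some $b>1$,
\begin{equation}\label{eq:F}
\Lambda(du)\ge c_0u^{-b}\,du\ \text{ on }[u_0,\infty),\qquad F(0)-F(r)\le L_0r^{2\alpha}\ \text{ for }r\ge0 .
\end{equation}
The Mat\'ern function with smoothness $\kappa$ has a mixing density proportional to $u^{-\kappa-1}e^{-a/u}$ for some $a>0$, and satisfies \eqref{eq:F} when $\kappa>\alpha$. So one Mat\'ern function with $\kappa>1$ serves for every $\alpha$. The power exponential function $\sigma^2e^{-(r/\ell)^s}$ with $s<2$ has a stable mixing density and satisfies \eqref{eq:F} when $s\ge2\alpha$. The square exponential function does not satisfy it.

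\subsection{Approximation by radial kernels}

For a real Hilbert space $H$, let $\|\cdot\|_F$ be the norm of the reproducing kernel Hilbert space of $F(\|h-h'\|)$ on $H$.

\begin{theorem}\label{th:approx}
Let $c_1,\dots,c_N\in H$ and $f_1,\dots,f_N\in[-1,1]$ satisfy $|f_j-f_k|\le\|c_j-c_k\|^\alpha$. Under \eqref{eq:F}, for every $\varepsilon\in(0,1/2]$ there is a function $g$ on $H$ with
\[
\|g\|_F^2\le(N/\varepsilon)^C,\qquad |g(h)-f_j|\le C\big(\varepsilon+\|h-c_j\|\big)^\alpha\quad\text{for all }h\in H\text{ and all }j .
\]
The constant $C$ depends only on $F$ and $\alpha$.
\end{theorem}

\subsection{A bound on the prediction risk}

Let $\mathcal F_\alpha$ be the set of functions $f$ from the distributions on $\Omega$ to $[-1,1]$ with $|f(\mu)-f(\nu)|\le W_2(\mu,\nu)^\alpha$. Let $\mu_1,\dots,\mu_n$ be arbitrary distributions on $\Omega$, with $n\ge2$. We observe
\[
O_i=f(\mu_i)+\xi_i,\qquad i=1,\dots,n,
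\]
where the errors are centered and uncorrelated, with variances at most $\tau^2$.

The working model is a centered Gaussian process with covariance $K_\rho$, observed with Gaussian noise of a fixed variance $\lambda>0$, the nugget. Let $\hat f_i$ and $v_i$ be the posterior mean and variance of the process at $\mu_i$, given the outputs $O_l$ with $l\ne i$. The leave-one-out risk is
\[
\mathcal R_n=\frac1n\sum_{i=1}^n\Big(\E\big(\hat f_i-f(\mu_i)\big)^2+v_i\Big).
\]
It bounds both the error of the posterior mean and the spread of the posterior. Risks of this kind are studied for Euclidean inputs by van der Vaart and van Zanten (2011).

\begin{proposition}\label{prop:oracle}
In the compact case and under \eqref{eq:F}, let $c_1,\dots,c_N$ be Borel maps from $\Omega$ to $\Omega$, and let
\[
q_i^2=\min_j\int|y-c_j(x)|^2\,d\pi_{\mu_i}(x,y),\qquad q^2=\frac1n\sum_iq_i^2 .
\]
For all $f\in\mathcal F_\alpha$ and $\varepsilon\in(0,1/2]$,
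\[
\mathcal R_n\le C\Big((\varepsilon^2+q^2)^\alpha+\frac{(N/\varepsilon)^C}{n}\Big),
\]
where $C$ depends only on $F,\alpha,\lambda$ and $\tau$.
\end{proposition}

\section{Statistical properties of the barycentric kernel}\label{s:stat}

\subsection{Rates for arbitrary inputs}

\begin{theorem}\label{th:main}
Assume \eqref{eq:F}. Let $\mu_1,\dots,\mu_n$ be any distributions on $\Omega$. Let $\rho$ be a distribution on $\Omega$ with excess $\eta$ for their empirical law, so that $\eta=0$ for any empirical barycenter. Then
\[
\sup_{f\in\mathcal F_\alpha}\mathcal R_n\le C\big((\log n)^{-2\alpha/p}+\eta^{\alpha/2}\big).
\]
If, for each $r\in(0,1]$, the inputs can be covered by at most $Ar^{-k}$ balls of radius $r$ for $W_1$, then also
\[
\sup_{f\in\mathcal F_\alpha}\mathcal R_n\le C_A\big(n^{-c/(k+1)}+\eta^{\alpha/2}\big).
\]
The constants $C$ and $c>0$ depend only on $p,F,\alpha,\lambda,\tau$, and $C_A$ depends on $A$ as well.
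\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:oracle} with the maps of Theorem~\ref{th:entropy}, for the empirical law. Take $\varepsilon=C'(\log n)^{-1/p}$, with $C'$ so large that $(N/\varepsilon)^C\le\sqrt n$ for large $n$. This gives the first bound. Bounded values of $n$ are covered by taking $\varepsilon=1/2$.

For the second bound, take $c_j=T_{\nu_j}$, where the $\nu_j$ are the centers of the balls. Apply \eqref{eq:holder} to a random input and the center of its ball, with $Y$ and $Z$ conditionally independent given the input and $X$. Jensen's inequality gives $q^2\le5\sqrt{p(\eta+r)}$. Choose $\varepsilon=r^{1/4}/2$ and $r=n^{-1/(2C(k+1))}$.
\end{proof}

The procedure does not use $\alpha$, $k$ or $\tau$. The polynomial bound applies, for instance, to inputs that depend in a Lipschitz way on $k$ bounded parameters, such as the positions of the disks in the mechanical test case of Bachoc et al. We do not claim that its exponent is optimal.

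\subsection{Random inputs}

\begin{corollary}\label{cor:iid}
Assume \eqref{eq:F}. Let $\mu_1,\dots,\mu_n$ be independent with any common law on the distributions on $\Omega$, and let the errors be as above, conditionally on the inputs. Let $\rho$ be a measurably chosen barycenter of $\mu_1,\dots,\mu_m$. Assume either that $1\le m\le n/2$, or that $m=n$ and the choice is symmetric in the inputs. Then the prediction at $\mu_n$ from $O_1,\dots,O_{n-1}$ satisfies
\[
\sup_{f\in\mathcal F_\alpha}\E\Big[\big(\hat f_n-f(\mu_n)\big)^2+v_n\Big]\le C\Big((\log n)^{-2\alpha/p}+\mathbf 1_{m<n}\,m^{-\alpha/(2p+6)}\Big).
\]
\end{corollary}

Thus a barycenter of $(\log n)^{4+12/p}$ inputs is asymptotically enough, and the reference need not converge.

\subsection{Optimality}

\begin{proposition}\label{prop:lower}
There is $c>0$, depending only on $\Omega$ and $\alpha$, with the following property. For every $n\ge2$ there are inputs $\mu_1,\dots,\mu_n$ on $\Omega$ for which every leave-one-out predictor has mean square error at least $c(\log n)^{-2\alpha/p}$, for some $f\in\mathcal F_\alpha$ and without noise. The same holds for prediction at $\mu_n$ when the inputs are drawn independently from a suitable law depending on $n$.
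\end{proposition}

\begin{proof}
The argument is the standard one. Place a grid of $M=k^p$ points, with spacing $4s$ and $s\asymp1/k$, inside $\Omega$. For $\omega\in\{0,1\}^M$, move the $j$-th point by $\omega_jse_1$ and let $\mu_\omega$ be uniform on the resulting points. If $\omega$ and $\omega'$ differ in $M/8$ places or more, then $W_2^2(\mu_\omega,\mu_{\omega'})\ge s^2/8$. The Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) therefore gives $2n$ distributions at mutual distances at least $r\asymp(\log n)^{-1/p}$.

Assign them independent symmetric values $\pm r^\alpha/2$. Every such assignment extends to a function in $\mathcal F_\alpha$. At an input whose output has not been seen, any predictor has mean square error at least $r^{2\alpha}/4$ under this prior. For the first claim use $n$ of these distributions. For the second, sample uniformly from all $2n$; then $\mu_n$ is new with probability at least $1/2$.
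\end{proof}

\section{Examples}\label{s:ex}

Both examples are planar and extend to every $p\ge2$. They lie in the unit disk, and a dilation by $1/2$ puts them in the compact case.

\subsection{The exponent of stability}

Let $\theta$ be uniform on $(0,\pi)$, let $u_\theta=(\cos\theta,\sin\theta)$, and let $\PP$ be the law of $\mu_\theta=(\delta_{u_\theta}+\delta_{-u_\theta})/2$. With $s=2/\pi$,
\[
V(\rho)\ge\int\E\big(|x|^2-2|x\cdot u_\theta|+1\big)\,d\rho(x)=\int\big(|x|^2-2s|x|+1\big)\,d\rho(x)\ge1-s^2 .
\]
Equality holds for every centrally symmetric $\rho$ on the circle of radius $s$. All these singular measures are barycenters.

Take $\rho=(\delta_{se_1}+\delta_{-se_1})/2$ and $0<t\le\pi/4$. Let $\mu=\mu_\theta$. Let $\nu=\mu_{\pi-\theta}$ if $|\theta-\pi/2|\le t$, and $\nu=\mu$ otherwise. Both have law $\PP$. On the event $|\theta-\pi/2|\le t$ we have $W_2(\mu,\nu)\le2t$ and, almost surely, $|T_\mu-T_\nu|=2\sin\theta\ge\sqrt2$. Hence
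\[
\E W_2(\mu,\nu)\le4t^2/\pi,\qquad \E\|T_\mu-T_\nu\|^2_{L^2(\rho)}\ge4t/\pi .
\]
The square root in \eqref{eq:holder} cannot be improved, even if $W_1$ is replaced by $W_2$. The example also shows that no modulus of continuity holds uniformly over the inputs, so some averaging is necessary.

\subsection{A reference that is not a barycenter}

Let $\rho$ be uniform on the unit circle and let $n$ be even. On this probability space take independent random variables $R_1,\dots,R_n$. Half of them are uniform on $\{1/4,3/4\}$. The others take the values $0,1/2,1$ with probabilities $1/8,3/4,1/8$. Both laws have mean $1/2$ and variance $1/16$.

Let $\mu_i$ be the image of $\rho$ by $x\mapsto R_i(x)x$. For $|x|=1$ we have $x\cdot y\le|y|$, with equality only when $y$ is a nonnegative multiple of $x$. So this map gives the unique optimal plan, and $\|T_{\mu_i}-T_{\mu_l}\|^2_{L^2(\rho)}=1/8$ for all $i\ne l$. Whatever $F$ is, all the leave-one-out weights then equal the same number $w\ge0$.

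The $1$-Lipschitz function $f(\mu)=\int\big||y|-1/2\big|\,d\mu(y)$ equals $1/4$ on half of the inputs and $1/8$ on the others. The bias at $\mu_i$ is $(1+w)f(\mu_i)-w\sum_lf(\mu_l)$, so $\mathcal R_n\ge1/256$ for every even $n$. Up to dilation, this reference is one of the barycenters of the first example. What matters is therefore its relation to the inputs.

\section{Conclusion and Future Directions}\label{s:concl}

A barycenter is a stable reference for the inputs that define it, whether or not it is regular. For compactly supported inputs and H\"older targets, linearizing there and applying a fixed Mat\'ern kernel with a nugget loses only a constant in the minimax risk.

Three cases are not covered: interpolation without a nugget, the square exponential kernel, and prediction at a new input when the barycenter is that of exactly all the training inputs. In the last case Theorem~\ref{th:main} applies to the training sample, but the exchangeability used in Corollary~\ref{cor:iid} is lost. It would also be useful to know the best polynomial rate for inputs of finite intrinsic dimension.

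\begin{thebibliography}{99}\small
\bibitem{AC} Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43.
\bibitem{ABM} Anderes, E., Borgwardt, S. and Miller, J. (2016). Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.} 84.
\bibitem{Ar} Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68.
\bibitem{AFM} Arya, S., da Fonseca, G. D. and Mount, D. M. (2012). Optimal area-sensitive bounds for polytope approximation. \emph{Proc. 28th Symposium on Computational Geometry}.
\bibitem{BSGLS} Bachoc, F., Suvorikova, A., Ginsbourger, D., Loubes, J.-M. and Spokoiny, V. (2020). Gaussian processes with multidimensional distribution inputs via optimal transport and Hilbertian embedding. \emph{Electron. J. Stat.} 14. arXiv:1805.00753.
\bibitem{Br} Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.
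\bibitem{CDM} Carlier, G., Delalande, A. and M\'erigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188.
\bibitem{DM} Delalande, A. and M\'erigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172.
\bibitem{Du} Dubrule, O. (1983). Cross validation of kriging in a unique neighborhood. \emph{Math. Geol.} 15.
\bibitem{GS} Gangbo, W. and \'Swi\k{e}ch, A. (1998). Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Comm. Pure Appl. Math.} 51.
\bibitem{Gi} Gigli, N. (2011). On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54.
\bibitem{JL} Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26.
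\bibitem{KP} Kim, Y.-H. and Pass, B. (2017). Wasserstein barycenters over Riemannian manifolds. \emph{Adv. Math.} 307.
\bibitem{LL} Le Gouic, T. and Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. \emph{Probab. Theory Related Fields} 168.
\bibitem{LPRS} Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25.
\bibitem{Le} Letrouit, C. (2025). Unstable optimal transport maps. Preprint.
\bibitem{LN} Li, W. and Nochetto, R. H. (2021). Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.} 41.
\bibitem{Ma} Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.} 6.
\bibitem{Mei} Meister, A. (2016). Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22.
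\bibitem{Mer} M\'erigot, Q. (2026). Sharp stability of Brenier maps via quantitative regularity of potentials. Preprint.
\bibitem{MPC} Meunier, D., Pontil, M. and Ciliberto, C. (2022). Distribution regression with sliced Wasserstein kernels. \emph{Proc. ICML}.
\bibitem{OA} OpenAI (2026). Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.
\bibitem{Po} P\'oczos, B., Singh, A., Rinaldo, A. and Wasserman, L. (2013). Distribution-free distribution regression. \emph{Proc. AISTATS}.
\bibitem{Sz} Szab\'o, Z., Sriperumbudur, B. K., P\'oczos, B. and Gretton, A. (2016). Learning theory for distribution regression. \emph{J. Mach. Learn. Res.} 17.
\bibitem{Ta} Tang, B., Pramanik, S., Zhao, Y., Caffo, B. and Datta, A. (2023). Direct Bayesian regression for distribution-valued covariates. arXiv:2303.06434.
\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
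\bibitem{VZ} van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.} 12.
\bibitem{Vi} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\bibitem{Wa} Wang, W., Slep\v{c}ev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.} 101.
\bibitem{ZGD} Ziegel, J., Ginsbourger, D. and D\"umbgen, L. (2022). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.
\end{thebibliography}

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

\subsection*{Proof of Theorem~\ref{th:master}}

We first reduce to a finite problem. Since $\mathcal W_2(\R^p)$ is separable, there is a finite-valued function $I$ of $\mu$, and there are distributions $\tilde\mu_i$, such that $\E W_2^2(\mu,\tilde\mu_I)$ is as small as we wish. By convexity of $W_2^2$ in each argument, $\E W_2^2(\mu,\E[\mu\mid I])$ is at most four times this quantity.

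Choose a Borel map $J$ of $\R^p$ with finite range such that $\E|Y-J(Y)|^2$ is small. In the compact case take $J$ with values in $\Omega$. Given $I=i$, the vectors $J(Y)$ and $J(Y')$ have the same finitely supported law $\mu_i$, and $\E W_2^2(\mu,\mu_I)$ is small. The square root of $V_*$ changes by at most $(\E W_2^2(\mu,\mu_I))^{1/2}$ when $\mu$ is replaced by $\mu_I$. So $\Delta$, $\Delta'$ and $\E|Y-Y'|$ change arbitrarily little.

It therefore suffices to treat the \emph{finite case}: an index $I$, independent of $X$, takes finitely many values with probabilities $\lambda_i>0$, and given $I=i$ both $Y$ and $Y'$ have a finitely supported law $\mu_i$.

\begin{lemma}\label{lem:dual}
In the finite case there are functions $u_i$ on the support of $\mu_i$ such that, with
\[
\varphi_i(x)=\max_{y\in\operatorname{supp}\mu_i}\big(x\cdot y-u_i(y)\big),\qquad
D(x)=\frac{|x|^2}2-\sum_i\lambda_i\varphi_i(x),
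\]
and $g_i(x,y)=\varphi_i(x)+u_i(y)-x\cdot y\ge0$, we have $D\ge0$ on $\R^p$ and
\[
\E D(X)+\E g_I(X,Y)\le\Delta/2,\qquad \E D(X)+\E g_I(X,Y')\le\Delta'/2 .
\]
\end{lemma}

\begin{proof}
Let $M$ be the maximum of $\frac12\E|\sum\lambda_iY_i|^2$ over all couplings $(Y_i)$ of the $\mu_i$. Linear programming duality gives functions $u_i$ with
\[
\sum_i\lambda_iu_i(y_i)\ge\frac12\Big|\sum_i\lambda_iy_i\Big|^2,\qquad \E u_I(Y)=M .
\]
Writing $\bar y=\sum\lambda_iy_i$, we get $\sum\lambda_i\varphi_i(x)\le\max_{(y_i)}(x\cdot\bar y-|\bar y|^2/2)\le|x|^2/2$.

Use the law of $\sum\lambda_iY_i$ under a maximizing coupling as a reference. This shows that $V_*\le\E|Y|^2-2M$. Hence
\[
\Delta\ge\E|X|^2-2\,\E X\cdot Y+2\,\E u_I(Y)=2\,\E D(X)+2\,\E g_I(X,Y),
\]
where the equality uses the independence of $I$ and $X$. The same holds for $Y'$.
\end{proof}

Let $S_i(x,v)=\varphi_i(x+v)+\varphi_i(x-v)-2\varphi_i(x)$, which is nonnegative by convexity. Then
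\[
\sum_i\lambda_iS_i(x,v)=|v|^2+2D(x)-D(x+v)-D(x-v).
\]
Since $D\ge0$, and again by independence,
\begin{equation}\label{eq:second}
\E S_I(X,v)\le|v|^2+2\,\E D(X).
\end{equation}
Suppose that $\varphi_i(x\pm v)\ge\varphi_i(x)\pm y\cdot v-t$ for both signs, and that the same holds with $(y',t')$ in place of $(y,t)$. Adding inequalities of opposite signs gives
\begin{equation}\label{eq:two}
|(y-y')\cdot v|\le S_i(x,v)+t+t' .
\end{equation}
For $y$ in the support of $\mu_i$, the hypothesis holds for all $v$ with $t=g_i(x,y)$.

Take $v=r\zeta$, with $\zeta$ an independent standard Gaussian vector, and put
\[
\Gamma=\E[2D(X)+g_I(X,Y)+g_I(X,Y')].
\]
By \eqref{eq:second} and \eqref{eq:two}, $r\sqrt{2/\pi}\,\E|Y-Y'|\le pr^2+\Gamma$. Optimizing over $r>0$ gives
\begin{equation}\label{eq:Gamma}
\E|Y-Y'|\le\sqrt{2\pi p\,\Gamma}.
\end{equation}
This step only uses that $Y$ and $Y'$ belong to the support of $\mu_I$. Lemma~\ref{lem:dual} gives $\Gamma\le(\Delta+\Delta')/2$, which ends the proof. \qed

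\subsection*{Proof of Theorem~\ref{th:stab}}

\emph{Part 1.} Take any measurable selection of optimal plans, and draw $Y$ and $Y'$ from it independently given $(\mu,X)$. Then $\Delta=\Delta'=0$, so $Y=Y'$ almost surely. Thus almost every selected plan is induced by a map. By the measurable selection theorem, we may select a plan that is not induced by a map whenever there is one. Hence, for almost every $\mu$, all optimal plans are induced by maps. The average of two distinct such plans would not be, and uniqueness follows.

\emph{Part 2.} Given $(\mu,\nu)$, glue on a vector $Y'$ such that $(Z,Y')$ is a $W_2$-optimal coupling of $\nu$ and $\mu$. The conditional $L^2$ norm of $X-Y'$ is at most $W_2(\rho,\nu)+w\le W_2(\rho,\mu)+2w$. Thus
\[
\Delta=\eta,\qquad \Delta'\le\eta+4\,\E[w(w+W_2(\rho,\mu))].
\]
Theorem~\ref{th:master} and $\E|Z-Y'|\le\E w$ give the first bound.

In the compact case, $y\mapsto|x-y|^2$ is $2$-Lipschitz on $\Omega$ for each $x\in\Omega$. Gluing then shows that
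\begin{equation}\label{eq:lip}
|W_2^2(\rho,\mu)-W_2^2(\rho,\nu)|\le2W_1(\mu,\nu).
\end{equation}
Now take $(Z,Y')$ to be $W_1$-optimal, and put $w_1=\E W_1(\mu,\nu)\le1$. We obtain $\Delta'\le\eta+4w_1$, and so
\[
\E|Y-Z|^2\le\E|Y-Z|\le w_1+\sqrt{2\pi p(\eta+2w_1)}\le5\sqrt{p(\eta+w_1)}.
\]
Using the plans $\pi_\mu$ and $\pi_\nu$, Jensen's inequality gives the same bound for $\E\|T_\mu-T_\nu\|^2_{L^2(\rho)}$.

\emph{Part 3.} Let $Y=T_\mu(X)$, which has conditional law $\mu$ by Part 1. The vector $\bar Y=\E[Y\mid X]$ is independent of $\mu$. Therefore
\[
V_*\le\E|\bar Y-Y|^2=V_*-\E|\bar Y-X|^2,
\]
and $\bar Y=X$. As $\mu$ is independent of $(X,X')$, we also have $\E[Y\mid X,X']=X$. It follows that
\[
\E|X'-Y|^2=V_*+W_2^2(\rho,\rho').
\]
Given $(\mu,X,X')$, draw $Y'$ from the chosen optimal plan between $\rho'$ and $\mu$, conditioned at $X'$. By optimality, $\E|X'-Y'|^2\le\E|X'-Y|^2$. Theorem~\ref{th:master}, applied with $X'$ in place of $X$, gives $\E|Y-Y'|\le\sqrt{2\pi p}\,W_2(\rho,\rho')$. Conclude by taking the conditional expectation given $(\mu,X,X')$. \qed

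\subsection*{Proof of Theorem~\ref{th:entropy}}

Approximating the potentials uniformly to within $\varepsilon^2$ would lose a logarithm. The next lemma achieves extra accuracy wherever the gradient varies quickly, with the same order of entropy.

\begin{lemma}\label{lem:code}
Let $a=1/(2p)$ and $\varepsilon\in(0,1]$. There is a family of at most $\exp(C\varepsilon^{-p})$ Borel maps $c:[-1,1]^p\to\R^p$ with the following property. For every convex $1$-Lipschitz function $\varphi$ on $\R^p$, one map $c$ in the family is such that each $x\in[-1,1]^p$ admits a number $m\ge1$ with
\begin{align}
|c(x)-y|&\le C\varepsilon m&&\text{for }y\in\partial\varphi(x),\label{eq:code1}\\
\varphi(x+v)&\ge\varphi(x)+c(x)\cdot v-C\varepsilon^2m^{-a}&&\text{for }|v|\le\varepsilon.\label{eq:code2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a budget for each cube.} Put $u(z)=\varphi(\varepsilon z)/\varepsilon^2$. Cover $[-1/\varepsilon,1/\varepsilon]^p$ by a box made of at most $C\varepsilon^{-p}$ closed unit cubes $Q$, with centers $z_Q$. Let $B_Q$ be the closed ball with center $z_Q$ and radius $R=\sqrt p+2$. Define
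\[
Z_Q=\partial\big(u+|\cdot-z_Q|^2\big)(B_Q),\qquad m_Q=\lceil\vol Z_Q\rceil .
\]
The set $Z_Q$ is a translate of $\partial\psi(B_Q)$, where $\psi=u+|\cdot|^2$. By strong convexity, every vector is a subgradient of $\psi$ at exactly one point. The balls have bounded overlap, and on their union the subgradients of $\psi$ have norm at most $C/\varepsilon$. Hence
\begin{equation}\label{eq:budget}
\sum_Qm_Q\le C\varepsilon^{-p}.
\end{equation}

\emph{Step 2: approximate subgradients.} Fix $Q$, translate so that $z_Q=0$, and drop the subscript $Q$. Let $\beta(y)=\min_{z'\in B}(u(z')-y\cdot z')$. For $z\in Q$ and $\delta>0$, let
\[
A(z,\delta)=\{y:\ u(z)-y\cdot z-\beta(y)\le\delta\}.
\]
This set is compact and convex, and it contains $\partial u(z)$. The expression that defines it is $2R$-Lipschitz in $y$. So $A(z,\delta)$ contains a ball of radius $\delta/(2R)$.

We have $A(z,1)\subset Z$, and in particular $m\ge1$. Indeed, for $y\in A(z,1)$, the function $z'\mapsto u(z')-y\cdot z'+|z'|^2$ is at most $\beta(y)+1+p/4$ at $z$. It is at least $\beta(y)+R^2$ on the boundary of $B$. Its minimum over $B$ is thus attained in the interior.

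The set $\partial u(Q)$ is connected, because $\partial u$ is upper semicontinuous with nonempty compact convex values. Hence $W=\bigcup_{z\in Q}A(z,1/2)$ is connected too. Its neighborhood of radius $1/(4R)$ lies in $Z$. Comparing volumes gives
\begin{equation}\label{eq:diam}
\operatorname{diam}W\le Cm .
\end{equation}

\emph{Step 3: a random slope.} Set $\delta=m^{-a}/2$. For $z\in Q$ write $A=A(z,\delta)$ and
\[
S=\{v:\ (y-y')\cdot v<\delta\text{ for all }y,y'\in A\}.
\]
Every $v\in S$ has $|v|<R$. By John's theorem, a translate of $A$ lies between a centered ellipsoid $E$ and $pE$. Then $S$ contains the interior of $(\delta/2p)E^\circ$, where $E^\circ$ is the polar of $E$. Consequently $\vol(A)\vol(S)\ge c\delta^p$.

We claim that $\partial u(z+v)\subset A$ for $v\in S$. Take $y'\in\partial u(z+v)$ and $y_0\in\partial u(z)$, and let $t=u(z)-u(z+v)+y'\cdot v$. Then
\[
u(z)-y'\cdot z-\beta(y')\le t\le(y'-y_0)\cdot v .
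\]
If $t>\delta$, convexity puts $y=y_0+(\delta/t)(y'-y_0)$ in $A$, while $(y-y_0)\cdot v\ge\delta$. This contradicts $v\in S$. So $t\le\delta$, which proves the claim.

Draw a random slope as follows. With probability $1/2$ it is uniform on $Z$. Otherwise it is the gradient of $u$ at a uniform point of the centered ball of radius $2R$. It belongs to $A$ with probability at least
\[
c\Big(\frac{\vol A}{m}+\vol S\Big)\ge c\,\delta^{p/2}m^{-1/2}\ge c\,m^{-3/4}.
\]

\emph{Step 4: the map on one cube.} Take a $(\delta/m)$-dense subset of $Q$ with at most $(Cm)^{2p}$ points. By a union bound, there is a list of at most $Cm^{3/4}\log(2m)$ slopes that meets $A(z,\delta)$ for each of these points. Discard the slopes that belong to none of these sets. The remaining ones lie in $W$.

By \eqref{eq:diam}, $z\mapsto u(z)-y\cdot z$ is $Cm$-Lipschitz on $Q$ for $y\in W$. The list therefore meets $A(z,C\delta)$ for every $z\in Q$. This remains true, with a larger $C$, after the slopes are rounded to the lattice $\delta\mathbb Z^p$. The same Lipschitz bound gives $|\beta(y)-u(0)|\le Cm$ for every listed slope.

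Round $\beta(y)-u(0)$ to a number $\tilde\beta(y)\in\delta\mathbb Z$. For $z\in Q$, let $\tilde c(z)$ be the first listed slope that maximizes $y\cdot z+\tilde\beta(y)$. Then $\tilde c(z)\in A(z,C\delta)$, and $\tilde c(z)$ is within $Cm$ of every element of $\partial u(z)$. The ball $B$ contains $z+v$ whenever $|v|\le1$. Undo the translation, assign boundary points to cubes by a fixed rule, and set $c(x)=\varepsilon\tilde c(x/\varepsilon)$. This map satisfies \eqref{eq:code1} and \eqref{eq:code2}.

\emph{Step 5: counting.} By \eqref{eq:budget}, there are at most $\exp(C\varepsilon^{-p})$ possible sequences $(m_Q)$. Let $k_Q\in\mathbb Z^p$ be a rounded subgradient of $u$ at $z_Q$. The sets $W$ of two adjacent cubes intersect, so $|k_Q-k_{Q'}|\le C(m_Q+m_{Q'})$ for such cubes. Run through the box along a path of adjacent cubes that visits each cube once. The first $k_Q$ has at most $C\varepsilon^{-p}$ values. Given $(m_Q)$, the whole sequence $(k_Q)$ thus has at most $\exp(C\varepsilon^{-p})$ values.

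Given $m_Q$ and $k_Q$, each pair $(y,\tilde\beta(y))$ has at most $(Cm_Q)^{2p+2}$ values. The number of lists for $Q$ is then at most
\[
\exp\big(Cm_Q^{3/4}\log^2(2m_Q)\big)\le\exp(Cm_Q).
\]
A last use of \eqref{eq:budget} completes the count.
\end{proof}

We now prove the theorem. Translate so that $0\in\Omega$. Let $\mathcal C_\varepsilon$ consist of the maps of Lemma~\ref{lem:code} at all scales $2^j\varepsilon\le1$, $j\ge0$, each followed by the projection $\Pi$ onto $\Omega$. This set has the required size.

Given $\mu$, let $(X,Y)$ have law $\pi_\mu$, so that $\Delta=\eta$. By the reduction in the proof of Theorem~\ref{th:master}, it suffices to find, in the finite case, maps $c_i$ of the lemma with
\[
\E|Y-\Pi c_I(X)|^2\le C(\varepsilon^2+\sqrt\Delta).
\]
This is trivial if $\Delta\ge1/4$. Otherwise, replacing $\varepsilon$ by the smallest $2^j\varepsilon\ge\sqrt\Delta$, we may assume that $\Delta\le\varepsilon^2$.

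The functions $\varphi_i$ of Lemma~\ref{lem:dual} are convex and $1$-Lipschitz. Let $c_i$ be the corresponding maps. Let $Y_0$ be a maximizer in the definition of $\varphi_I(X)$. Then $Y_0\in\partial\varphi_I(X)$ and $g_I(X,Y_0)=0$. By \eqref{eq:Gamma} and Lemma~\ref{lem:dual},
\[
\E|Y-Y_0|^2\le\E|Y-Y_0|\le\sqrt{2\pi p\,\Delta}.
\]

It remains to bound $U=|c_I(X)-Y_0|$. On the event $\{U>s\}$, \eqref{eq:code1} gives $m\ge s/(C\varepsilon)$. The error term in \eqref{eq:code2} is then at most $C_1\varepsilon^{2+a}s^{-a}$. For $0<r\le\varepsilon$, apply \eqref{eq:two} with $v=re_k$ and sum over the coordinates. On this event,
\[
rs\le\sum_{k=1}^pS_I(X,re_k)+pC_1\varepsilon^{2+a}s^{-a}.
\]
Let $r_s=2pC_1\varepsilon^{2+a}s^{-1-a}$ and $r=\max(r_s,\sqrt\Delta)$. There is a constant $C_2$ such that $r\le\varepsilon$ whenever $s\ge C_2\varepsilon$. For such $s$, the sum above is at least $rs/2$ on $\{U>s\}$. Markov's inequality, \eqref{eq:second} and $2\E D(X)\le\Delta\le r^2$ yield
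\[
\Pr(U>s)\le\frac{2p(r^2+\Delta)}{rs}\le\frac{4p(r_s+\sqrt\Delta)}{s}.
\]
Since $|\Pi c_I(X)-Y_0|\le\min(U,1)$, we conclude that
\[
\E|\Pi c_I(X)-Y_0|^2\le\int_0^12s\Pr(U>s)\,ds\le C_2^2\varepsilon^2+8p\int_{C_2\varepsilon}^\infty r_s\,ds+8p\sqrt\Delta\le C(\varepsilon^2+\sqrt\Delta).
\]
\qed

\subsection*{Proof of Theorem~\ref{th:approx}}

Let $d=\lceil C_0\log(N/\varepsilon)\rceil$, where $C_0$ is large in terms of $F$. Let $G:H\to\R^d$ have as coordinates $d$ independent isonormal processes, each divided by $\sqrt d$. Thus $|Gh|^2$ has the law of $\|h\|^2\chi_d^2/d$. We use the Chernoff bounds
\[
\Pr(\chi^2_d\le\theta d)\le(e\theta)^{d/2},\qquad \Pr(\chi_d^2\ge9d)\le e^{-d}.
\]
The event $\mathcal E$ that $|Gc_j-Gc_k|\ge\|c_j-c_k\|/4$ for all $j,k$ has probability at least $1/2$. On $\mathcal E$, let $f_G(z)$ be $\min_j(f_j+4|z-Gc_j|^\alpha)$, truncated to $[-1,1]$. This function is $\alpha$-H\"older with constant $4$, and $f_G(Gc_j)=f_j$.

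\emph{Step 1: a localized expansion.} Let $\gamma_r$ be the density of $\mathcal N(0,r^2I_d/d)$. Put $r_l=2^{-l}$ for $0\le l\le L=\lceil\log_2(1/\varepsilon)\rceil$, and
\[
a_0=f_G,\qquad a_l=f_G-f_G*\gamma_{\sqrt3r_l}\quad(l\ge1).
\]
Then $|a_l|\le7r_l^\alpha$, and the sum $\sum_la_l*\gamma_{r_l}$ telescopes to $f_G*\gamma_{r_L}$. Let $U_l$ be the union of the balls of radius $4r_l$ around the points $Gc_j$, and set
\[
g_{G,l}=(a_l\mathbf 1_{U_l})*\gamma_{r_l}.
\]
Fix $j$ and $z$, and let $t=|z-Gc_j|$. The difference $|g_{G,l}(z)-a_l*\gamma_{r_l}(z)|$ is always at most $7r_l^\alpha$. When $r_l\ge t$, it is at most $7r_l^\alpha e^{-d}$. Also $|f_G*\gamma_{r_L}(z)-f_j|\le4(\varepsilon+t)^\alpha$. Summing the geometric series and using $e^{-d}\le\varepsilon$ gives
\[
\Big|\sum_lg_{G,l}(z)-f_j\Big|\le C(\varepsilon+t)^\alpha .
\]
Define $g_l(h)=\E[g_{G,l}(Gh)\mid\mathcal E]$. As $\E[|Gh-Gc_j|\mid\mathcal E]\le2\|h-c_j\|$, concavity gives
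\begin{equation}\label{eq:approx}
\Big|\sum_lg_l(h)-f_j\Big|\le C\big(\varepsilon+\|h-c_j\|\big)^\alpha .
\end{equation}

\emph{Step 2: the norm of each term.} Fix $l$, write $r=r_l$, and let $\omega^2=(4\pi r^2/d)^{d/2}$. Associate with $h$ the function $(G,z)\mapsto\omega\gamma_r(Gh-z)$, in the $L^2$ space of the law of $G$ times Lebesgue measure. The kernel of this feature map is
\[
k(h,h')=\E\exp\Big(-\frac{d\,|Gh-Gh'|^2}{4r^2}\Big)=\E\exp\Big(-\frac{\chi_d^2}{4r^2}\|h-h'\|^2\Big).
\]
The function $g_l$ is the inner product of the feature with $a_l\mathbf 1_{U_l}\mathbf 1_{\mathcal E}/(\omega\Pr(\mathcal E))$. A ball of radius $t$ in $\R^d$ has volume at most $(2\pi et^2/d)^{d/2}$. For large $C_0$, therefore,
\[
\|g_l\|_k^2\le98N(8e)^{d/2}\le e^{3d}.
\]

\emph{Step 3: comparison with $F$.} Split $k=k^-+k^+$ according to whether the mixing variable $\chi_d^2/(4r^2)$ is below $u_0$ or not. By the theorem on sums of kernels (Aronszajn, 1950), $g_l=g_l^-+g_l^+$ with $\|g_l^\pm\|_{k^\pm}^2\le e^{3d}$. Since $r\le1$,
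\[
\sup|g_l^-|\le e^{3d/2}\Pr(\chi_d^2\le4u_0)^{1/2}\le e^{3d/2}(4eu_0/d)^{d/4}\le e^{-2d}
\]
for large $C_0$. The sum of these terms over $l$ is at most $\varepsilon$. So $g=\sum_lg_l^+$ satisfies \eqref{eq:approx} with a larger constant.

The density $p_d$ of $\chi_d^2$ satisfies $t^bp_d(t)=\E[(\chi_d^2)^b]\,p_{d+2b}(t)\le Cd^b$. As $r\ge\varepsilon/2$, the density of $\chi_d^2/(4r^2)$ at $u$ is at most $Cd^b\varepsilon^{-2b}u^{-b}$. By \eqref{eq:F}, the kernel $Cd^b\varepsilon^{-2b}F(\|h-h'\|)-k^+(h,h')$ is positive definite. It follows that $\|g_l^+\|_F^2\le Cd^b\varepsilon^{-2b}e^{3d}$. Summing the $L+1$ norms gives $\|g\|_F^2\le(N/\varepsilon)^C$. \qed

\subsection*{Proof of Proposition~\ref{prop:oracle}}

Let $\Xi_i$ be the value of the prior process at $\mu_i$. The posterior mean is $\hat f_i=\sum_{l\ne i}w_{il}O_l$, where the weights attain
\begin{equation}\label{eq:var}
v_i=\min_w\Big\{\operatorname{Var}\Big(\Xi_i-\sum_{l\ne i}w_l\Xi_l\Big)+\lambda\sum_{l\ne i}w_l^2\Big\}.
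\end{equation}
Put $b_i=f(\mu_i)-\sum_{l\ne i}w_{il}f(\mu_l)$. Then
\begin{equation}\label{eq:B}
\E\big(\hat f_i-f(\mu_i)\big)^2+v_i\le B_i:=b_i^2+(1+\tau^2/\lambda)v_i .
\end{equation}
We bound the average of the $B_i$. Let $j(i)$ attain the minimum that defines $q_i$. Both $\|T_{\mu_i}-c_{j(i)}\|_{L^2(\rho)}$ and $W_2(\mu_i,(c_{j(i)})_\sharp\rho)$ are at most $q_i$.

\emph{The variances.} Group the indices by the value of $j(i)$. In a group of size one, $v_i\le F(0)$. In a group of size $s\ge2$, use in \eqref{eq:var} the weight $1/(s-1)$ on each other member. For two members of a group, \eqref{eq:F} gives $\operatorname{Var}(\Xi_i-\Xi_l)\le C(q_i^{2\alpha}+q_l^{2\alpha})$. The noise terms contribute $\lambda s/(s-1)\le2\lambda$ per group. By convexity of the variance and Jensen's inequality,
\[
\frac1n\sum_iv_i\le C\Big(q^{2\alpha}+\frac Nn\Big).
\]

\emph{The biases.} Let $\mathbf f=(f(\mu_i))_i$ and $M=([K_\rho(\mu_i,\mu_l)]_{i,l}+\lambda I_n)^{-1}$. The leave-one-out identity of Dubrule (1983) reads $b_i=(M\mathbf f)_i/M_{ii}$. We have $M_{ii}\ge1/(F(0)+\lambda)$ and $\lambda M\preceq I_n$. Moreover $\lambda\mathbf f^\top M\mathbf f$ is the minimum of the ridge regression criterion for the data $\mathbf f$. Hence, for every $g$ in the reproducing kernel Hilbert space,
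\[
\sum_ib_i^2\le\Big(1+\frac{F(0)}\lambda\Big)^2\Big\{\sum_i\big(f(\mu_i)-g(T_{\mu_i})\big)^2+\lambda\|g\|_F^2\Big\}.
\]
Put $f_j=f((c_j)_\sharp\rho)$. These numbers satisfy the hypothesis of Theorem~\ref{th:approx} in $H=L^2(\rho;\R^p)$, because $W_2((c_j)_\sharp\rho,(c_k)_\sharp\rho)\le\|c_j-c_k\|_{L^2(\rho)}$. The resulting function $g$ satisfies $|f(\mu_i)-g(T_{\mu_i})|\le C(\varepsilon+q_i)^\alpha$ and $\|g\|_F^2\le(N/\varepsilon)^C$. Average over $i$ and use Jensen's inequality. \qed

\subsection*{Proof of Corollary~\ref{cor:iid}}

The proofs of Proposition~\ref{prop:oracle} and Theorem~\ref{th:main} bound the average of the nonnegative numbers $B_i$ in \eqref{eq:B}. For fixed $f$, these depend only on the inputs. If $m=n$, they are identically distributed and $\eta=0$, so the claim follows.

If $m\le n/2$, the $B_i$ with $i>m$ are identically distributed. Hence
\[
\E B_n\le\frac2n\sum_i\E B_i\le C\big((\log n)^{-2\alpha/p}+(\E\eta)^{\alpha/2}\big),
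\]
where $\eta$ is the excess of $\rho$ for the empirical law of all $n$ inputs. Let $V_k$ be the barycenter criterion of the first $k$ inputs, and $V$ that of their common law. Since $\rho$ minimizes $V_m$, we have $\eta\le2\sup|V_m-V_n|$, the supremum being over the distributions on $\Omega$.

Round the positions to an $r$-net of $\Omega$ with $M\le Cr^{-p}$ points, and the masses to multiples of $1/\lceil M/r\rceil$. This gives a $Cr$-net of these distributions for $W_1$, whose cardinality is at most $\exp(Cr^{-p-1})$. By \eqref{eq:lip} and the symmetry of $W_2$, the criteria are $2$-Lipschitz for $W_1$. Hoeffding's inequality and a union bound then give
\[
\E\sup|V_k-V|\le C\Big(r+\sqrt{r^{-p-1}/k}\Big).
\]
Choose $r=k^{-1/(p+3)}$, for $k=m$ and for $k=n$. Then $\E\eta\le Cm^{-1/(p+3)}$, which completes the proof. \qed

\end{document}
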